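# Distributed Constrained Optimization with Logarithmic Dependence on the Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an average of $n$ non-smooth convex functions, held by the nodes of a network of diameter $\Delta$, under common inequality constraints. The known optimal rates grow polynomially with the Lipschitz constant $L$ of the functions on a ball of radius $R$. We give a deterministic primal-dual method whose rate is governed instead by the behavior of the functions near a solution. Suppose that the feasible set contains a ball of radius $r$ on which the maxima of the local functions average to within $\varepsilon$ of the optimal value. Then the method finds an exactly feasible, $8\varepsilon$-optimal point in

$$O\Big(\frac{R^2}{r^2}+\Delta\frac Rr\sqrt{\log\kappa\cdot\log\min\{n,\kappa\}}\Big),\qquad \kappa=2+\frac{Lr}{\varepsilon},$$

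rounds, with one subgradient per agent per round. The leading term depends on neither $L$ nor the network. A lower bound for randomized algorithms shows that the leading term is optimal and that the factor $\sqrt{\log\kappa}$ in the second term is necessary.

## I. Introduction

In networked estimation, control and learning, each agent knows one part of an objective and can communicate only with its neighbors. The usual guarantees charge the agents for the steepest slope of their functions anywhere in the domain. This slope can be exponentially larger than the slope near a solution.

We consider the problem

$$f_*:=\min_{x\in\mathcal X} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

$$\mathcal X:=\{x\in\mathbb R^d: g_k(x)\le0,\ k=1,\dots,m\},\tag{2}$$

where all functions are convex and projection onto $\mathcal X$ is not available.

Badiei Khuzani and Li [1, Theorem 2] proved that their regularized primal-dual method has objective error $O(RC\log T/\sqrt T)$ after $T$ rounds, where

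$$C\asymp 1+mL^2R^2+L^2\Big(1+\frac{nm^{3/2}LR}{\eta}\Big)^2\Big(\frac{\log(T\sqrt{nT})}{1-\sigma_2(W)}\Big)^{3/2}.\tag{3}$$

Here $W$ is the weight matrix and $\eta$ is the regularization parameter. Their bound on the squared constraint violation is $O(\eta)$. Later methods attain the best possible rate in terms of $L$ when projections are available [4], [5]. We improve on these results by removing $L$ from the leading term.

### A. Contributions

Let $\omega(r)$ be the smallest excess over $f_*$ of the averaged maxima of the $f_i$ on a feasible ball of radius $r$. Our main result, Theorem 2, gives a feasible point $\hat x$ with

$$f(\hat x)-f_*\le 8\,\omega\Big(\frac{cR}{\sqrt T}\Big)+\frac{8cLR}{\sqrt T}\exp\Big(-\max\Big\{\frac{\sqrt T}{\Delta},\frac{T}{\Delta^2\ln 8n}\Big\}\Big)\tag{4}$$

for $T\ge c^2\Delta^2$, where $c$ is a universal constant. The Lipschitz constant and the network enter only through an exponentially decaying term. The number of constraints does not appear, and the constraints need not be Lipschitz.

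The same algorithm recovers the worst-case rate, which already improves on (3) (Corollary 4). It takes an upper bound on $\omega$ as input, and a doubly logarithmic number of runs removes this requirement (Corollary 5).

We also prove a lower bound (Theorem 6). It shows that the dependence on $L$ cannot be removed, and that $\sqrt{\log L}$ is its correct order.

### B. Related Works

Distributed subgradient and dual averaging methods were analyzed in [2], [3]. Lan, Lee and Zhou [4] and Scaman et al. [5] reduced the communication to order $1/\varepsilon$. The method of [5] takes $O(L^2R^2/\varepsilon^2+LR/(\varepsilon\sqrt\gamma))$ rounds, where $\gamma$ is the eigengap, and is optimal in the worst case. Time-varying networks are treated in [6]. These bounds use Lipschitz constants over the whole domain.

On a single machine, the normalized subgradient method depends only on the modulus of continuity at the optimum [8], [9, Sec. 3.2], [10]. Running it over a spanning tree takes $O(\Delta R^2/r^2)$ rounds, so the diameter multiplies the whole bound. We know of no earlier result that has both this local dependence and a network-independent leading term.

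Several of our ingredients are borrowed:

- The local routine is the switching method of [8], [9], used as a ball oracle in the sense of [11].
- The multipliers come from a $p$-norm potential [12].
- Using an interior ball to reduce a residual geometrically goes back to von Neumann's algorithm [13]. For linear feasibility, a $\sqrt{\log n}/r$ rate appears in [14].
- The parameter search follows [15].
- The lower bound reweights the alternating chain of [7] and hides it by a random rotation, as in [16], [17].

### C. Organization

Section II gives the assumptions. Section III presents the algorithm and its guarantees, Section IV the lower bound, and Section V examples. Section VI concludes. Longer proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(u,r)$ is the closed ball with center $u$ and radius $r$. For tuples $e=(e_1,\dots,e_n)$ and $h$ of vectors in $\mathbb R^d$, and for $p\ge2$, put

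$$\langle e,h\rangle=\frac1n\sum_i\langle e_i,h_i\rangle,\qquad \|e\|_p=\Big(\frac1n\sum_i\|e_i\|^p\Big)^{1/p},$$

$$J_i(e)=\|e\|_p^{2-p}\|e_i\|^{p-2}e_i,\qquad J(0)=0.$$

Constants in $O(\cdot)$ are universal.

## II. Preliminaries

### A. The Lagrangian Function

One agent is designated as the root. Each agent $i$ holds a copy $x_i$ of the variable, and the root holds an extra copy $x_0\in\mathcal X$. Dualizing the conditions $x_i=x_0$ gives the Lagrangian $\psi_0(x_0)+\frac1n\sum_i\psi_i(x_i)$. With $\bar\lambda=\frac1n\sum_i\lambda_i$,

$$\psi_i(x)=f_i(x)+\langle\lambda_i,x\rangle,\qquad \psi_0(x)=\begin{cases}-\langle\bar\lambda,x\rangle,&x\in\mathcal X,\\+\infty,&x\notin\mathcal X.\end{cases}\tag{5}$$

The *oracle vector* of $\psi_i$ at $x$, for $i\ge1$, is a subgradient. For $\psi_0$ it is $-\bar\lambda$ if $x\in\mathcal X$. Otherwise it is a subgradient $\zeta$ of a violated constraint, so that $\langle\zeta,x-x'\rangle>0$ for every $x'\in\mathcal X$.

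### B. Assumptions

**Assumption 1 (Feasible set).** The $g_k$ are convex on $\mathbb R^d$ and known to the root. The set $\mathcal X$ is non-empty and compact.

**Assumption 2 (Lipschitz objectives).** Each $f_i$ is convex and $L$-Lipschitz on $\mathbb R^d$.

**Assumption 3 (Network).** The graph is undirected and connected, with $n\ge2$ nodes and diameter $\Delta$. A breadth-first spanning tree from the root is fixed.

In one *round*, an agent may compute one subgradient of $f_i$, evaluate the constraints at one point, and send each neighbor one vector and $O(1)$ scalars. This is the cost of one iteration in [1].

*Remark 1.* In [1], the Lipschitz bound is imposed only on $\mathbb B(0,R)\supseteq\mathcal X$. Appendix B-D reduces that setting to ours, with $3L$ in place of $L$.

Fix $0<r_0\le r\le R$. A point $u$ is *admissible* if $\|u\|\le R$ and $\mathbb B(u,r_0)\subseteq\mathcal X$. Define

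$$\Phi_r(u):=\frac1n\sum_{i=1}^n\max_{x\in\mathbb B(u,r)}f_i(x),\qquad \omega(r,r_0):=\min_{u\text{ admissible}}\Phi_r(u)-f_*,\tag{6}$$

and write $\omega(r):=\omega(r,r)$. We assume that an admissible point exists. Under the hypotheses of [1], which include Slater's condition, this holds for all small $r_0$. The algorithm does not need to know such a point.

## III. Distributed Primal-Dual Algorithm

Given $r,r_0$ and $\varepsilon>0$, put

$$\ell=\max\{2,\ln(Lr/\varepsilon)\},\qquad p=\max\{2,\min\{\ln n,\ell\}\}.\tag{7}$$

If $p\ell>R^2/r^2$, we run the classical method over the spanning tree (Appendix B-A). Otherwise we use the parameters

$$\rho=\frac r{16},\quad \rho_0=\frac{r_0}{16},\quad b=\frac{Rr}{\sqrt{p\ell}},\quad \Gamma=\sqrt{128\,b},\quad \mu=\frac1{2304\,p},$$

$$D=\frac{8b}{\mu\rho},\qquad \tau=\frac{\mu\rho^2}{\Gamma^2},\qquad N=2\Big\lceil\frac{8\ell}{\tau}\Big\rceil.$$

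The constants are not optimized. Direct substitution gives

$$\Gamma\ge r,\qquad \tau\le1,\qquad R^2\le bN=O(R^2),\qquad \frac{b^2}{\mu\rho^2}=\frac{b}{128\tau}\le bN.\tag{8}$$

---

**Algorithm 1: Search$(\psi,c,\delta)$**, for a starting point with $\psi(c)<\infty$

1. Set $y_1=c$.
2. For $k=1,2,\dots$:
   - Get the oracle vector $\zeta_k$ at $y_k$. If $\zeta_k=0$, return $(y_k,0)$.
   - Set $\sigma_k=\delta/\|\zeta_k\|$ if $\psi(y_k)<\infty$, and $\sigma_k=0$ otherwise.
   - Set $y_{k+1}=y_k-\delta\zeta_k/\|\zeta_k\|$.
   - Leave the loop if $\|y_{k+1}-c\|\ge\Gamma$ or $k\delta^2\ge\Gamma^2$.
3. With $\sigma=\sum_{j\le k}\sigma_j$, return $x=\sigma^{-1}\sum_{j\le k}\sigma_jy_j$ and $v=(c-y_{k+1})/\sigma$.

---

**Algorithm 2: Distributed primal-dual method**

Initialize $z=0$, $e_i=0$ for all $i$, and $\alpha=b/\varepsilon$. For phases $t=1,\dots,N$:

1. While $z\notin\mathcal X$, the root takes a *restoration step* $z\leftarrow z-\rho_0\zeta/\|\zeta\|$, where $\zeta$ is a subgradient of a violated constraint. Terminate once the total number $M$ of these steps exceeds $8bN/\rho_0^2$.
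2. If $t>N/2$ and $\|e\|_p\le D\alpha$, set $\alpha\leftarrow\alpha/\sqrt{1+\tau}$.
3. Set $\lambda_i=\mu J_i(e)/\alpha^2$ and $h_i=-4\rho\,e_i/\|e\|_p$, with $h=0$ if $e=0$.
4. In parallel, compute $(x_i,v_i)=\text{Search}(\psi_i,z+h_i,\rho)$ for $i\ge1$, and $(x_0,v_0)=\text{Search}(\psi_0,z,\rho_0)$.
5. Set $v=v_0+\frac1n\sum_iv_i$ and $s=\min\{\alpha,\Gamma/(2\|v\|)\}$. Update
$$z\leftarrow z-sv,\qquad e_i\leftarrow e_i+s(x_i-x_0).$$

The root broadcasts $\hat x=A^{-1}\sum_ts^tx_0^t$, where $A=\sum_ts^t$ and superscripts index the completed phases.

---

A phase needs four sweeps of the tree:

1. Sum $\|e_i\|^p$ and $\|e_i\|^{p-2}e_i$ toward the root.
2. Broadcast $(z,\alpha,\|e\|_p)$.
3. Sum the $v_i$ toward the root.
4. Broadcast $(s,x_0)$.

Each agent stores $O(1)$ vectors. The output is feasible because it is a convex combination of points that the root found to be feasible.

### A. Comparison with Related Primal-Dual Methods

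The analyses in [1], [4], [5] use $L$ twice. It bounds the error of a subgradient step, and it converts disagreement between the copies into objective error.

Normalized steps remove the first use. For the second, let $\hat x_i=A^{-1}\sum_ts^tx_i^t$, so that

$$\hat x_i-\hat x=e_i/A.\tag{9}$$

The shifts $h_i$ push the queries against the accumulated disagreement $e$. This lets Step 2 decrease $\alpha$ geometrically while $\|e\|_p/\alpha$ stays controlled. The disagreement therefore becomes exponentially small, which offsets the factor $L$.

The radius $\Gamma$ balances two costs. Moving $z$ across the domain takes about $R^2/\Gamma^2$ phases. Reducing the disagreement by the factor $\exp(\ell)$ takes about $p\ell\,\Gamma^2/r^2$ phases.

### B. Convergence Rate and Constraint Violation Bounds

Call a phase *charged* if $s<\alpha$, or if $\|e\|_p>D\alpha$ in Step 3. Let $P$ be the number of charged phases.

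**Lemma 1.** At termination, $A>0$, and every admissible $u$ satisfies

$$A\Big(\frac1n\sum_if_i(\hat x_i)-\Phi_r(u)-\varepsilon\Big)+\frac{\mu\|e\|_p^2}{2\alpha^2}+16bP+\frac{\rho_0^2}2M\le bN.\tag{10}$$

*Proof.* See Appendix A-A. ∎

The first term in (10) measures the objective at the agents' separate averages, and the second controls their disagreement. The last two terms limit the work that does not directly improve the output.

**Theorem 2 (Convergence rate).** Under Assumptions 1–3, the method gives every agent the same point $\hat x\in\mathcal X$. It uses $O(R^2/r^2)$ subgradients per agent, $O(R^2/r_0^2)$ evaluations of the constraints at the root, and

$$O\Big(\frac{R^2}{r_0^2}+\Delta\min\Big\{\frac{R^2}{r^2},\ \frac Rr\sqrt{p\ell}\Big\}\Big)\tag{11}$$

rounds. Only the rounds counted by the second term involve communication. Moreover:

1. If $\omega(r,r_0)\le\varepsilon$, then $f(\hat x)-f_*\le8\varepsilon$.
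2. If $Lr\le\varepsilon$, then $f(\hat x)\le\Phi_r(u)+7\varepsilon$ for every admissible $u$.

*Proof.* See Appendix A-B. ∎

To compare with earlier bounds, take $r_0=r$ and let $L_\varepsilon=\varepsilon/r$ be the effective slope near the optimum. When $L_\varepsilon\le L$, the bound (11) is at most

$$O\Big(\frac{L_\varepsilon^2R^2}{\varepsilon^2}+\Delta\frac{L_\varepsilon R}{\varepsilon}\Big(1+\ln\frac L{L_\varepsilon}\Big)\Big).$$

Up to a constant, this never exceeds the worst-case bound $L^2R^2/\varepsilon^2+\Delta LR/\varepsilon$. It can be smaller by an arbitrarily large factor.

**Corollary 3 (Local rate).** There is a universal $c$ with the following property. If $T\ge c^2\Delta^2$ and an admissible point exists for $r=r_0=cR/\sqrt T$, then the method, run with a suitable $\varepsilon$, attains (4) within $T$ rounds.

*Proof.* Let $\ell_T$ be the maximum in the exponent of (4), and take $\varepsilon=\max\{\omega(r),Lr\exp(-\ell_T)\}$. For $c\ge2$ we have $\ell\le\ell_T$ and $p\le\min\{\ell_T,\ln8n\}$. Hence $p\ell\le T/\Delta^2$. The bound (11) is then $O(T/c)$, which is at most $T$ for large $c$. Apply part 1 of Theorem 2. ∎

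The next corollary is included to show that Theorem 2 covers the worst case considered in [1].

**Corollary 4 (Worst case).** Suppose that the $g_k$ are also $L$-Lipschitz and that a solution $x_*$ has $\|x_*\|\le R$. Then in $T$ rounds the agents can compute a point $\hat x$, possibly infeasible, with

$$\max\Big\{f(\hat x)-f_*,\ \max_kg_k(\hat x)\Big\}=O\Big(LR\Big(\frac1{\sqrt T}+\frac\Delta T\Big)\Big).$$

*Proof.* Let $r=r_0=cR(1/\sqrt T+\Delta/T)$ for a large constant $c$. If $r>R$, output $0$. Otherwise replace each $g_k$ by $g_k-Lr$, which makes $x_*$ admissible. Apply part 2 of Theorem 2 with $\varepsilon=Lr$, and use $\Phi_r(x_*)\le f_*+Lr$. ∎

Since $\Delta\le1+\ln n/(1-\sigma_2(W))$, this improves on (3) and removes the trade-off in $\eta$.

**Corollary 5 (Unknown modulus).** Let $K\ge1$ be an integer. Without knowledge of $\omega$, a total of $O(\log2K)$ runs, each with $\ell\le\max\{2,K\}$, produces $\hat x\in\mathcal X$ with

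$$f(\hat x)-f_*\le15\,\omega(r,r_0)+7\cdot2^{-K}Lr.$$

*Proof.* See Appendix A-C. ∎

## IV. Lower Bound

We now allow randomized algorithms, shared randomness and messages of unlimited size. A query returns the value and a subgradient of the agent's own function. Queries and outputs must lie in a ball whose radius is arbitrary but independent of $d$.

**Theorem 6.** Let $V_0,V_1$ be sets of at least $\nu n$ nodes each, at distance $\Delta'\ge1$ from one another. Suppose that $Q:=R/(64r)\ge2$ and $\nu Lr\ge6\varepsilon$.

Consider a $T$-round algorithm that attains $f(\hat x)-f_*\le16\varepsilon$ with probability at least $1/2$, in every dimension, on every instance with $L$-Lipschitz convex $f_i$, $\mathcal X=\mathbb B(0,R)$ and $\omega(r)\le\varepsilon$. Then

$$T\ge\frac{\Delta'}3\min\Big\{Q^2,\ Q\sqrt{\ln\frac{\nu Lr}{2\varepsilon}}\Big\},\tag{12}$$

even if each agent may make any fixed number of queries per round. With one query per agent per round, we also have $T\ge Q^2/3$.

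*Proof.* See Appendix A-D. ∎

On any graph we may take two nodes at distance $\Delta$, with $\nu=1/n$. Thus, for $r_0=r\le R/128$ and $Lr/\varepsilon\ge6n^2$, the bound (11) is optimal on every graph, except for the factor $\sqrt p=O(\sqrt{\log n})$ in its second term. On paths, cycles and grids of fixed dimension, we may take $\nu$ constant and $\Delta'=\Theta(\Delta)$. The same conclusion then holds once $Lr/\varepsilon$ exceeds a constant.

Letting $L\to\infty$ in (12) shows that, with no Lipschitz bound, the classical $\Delta R^2/r^2$ cannot be improved.

## V. Examples

**Local Lipschitz constants.** Suppose that $\mathbb B(\tilde x,r_S)\subseteq\mathcal X\subseteq\mathbb B(0,R)$, and that $f_i$ is $L_i^*$-Lipschitz on $\mathbb B(x_*,2r)$. The point

$$u=x_*+\frac r{2R}(\tilde x-x_*)$$

is admissible for $r_0=rr_S/(2R)$ and lies within $r$ of $x_*$. Hence $\omega(r,r_0)\le\frac{2r}n\sum_iL_i^*$. The average slope at the solution replaces $L$, and the violation is zero. The radius $r_S$ affects only the number of constraint evaluations at the root.

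**Exponential losses.** In the same setting, let $f_i(x)=\exp|\langle a_i,x\rangle-\beta_i|$ with $\|a_i\|\le1$ and $|\beta_i|\le1$. Assume $0\in\mathcal X$ and $R\ge1\ge\varepsilon$. Apply Remark 1 on the ball of radius $2R$, so that $L=\exp(O(R))$.

Here $\Phi_r(u)\le\exp(2r)f_*$ and $f_*\le3$, so we may take $r=\Theta(\varepsilon)$. Theorem 2 gives $O(R^2/\varepsilon^2)$ subgradients per agent and $O(\Delta(R/\varepsilon)\sqrt{R\log n})$ communication rounds. The corresponding bounds of [1], [4], [5] are exponential in $R$.

**Losses with a margin.** Suppose that the $f_i$ are non-negative and vanish on a common feasible ball of radius $r$, as hinge losses do on data separable with enough margin. Then $\omega(r)=0$. Accuracy $\varepsilon$ costs

$$O\Big(\frac{R^2}{r^2}+\Delta\frac Rr\sqrt{\log n\,\log(2+Lr/\varepsilon)}\Big)$$

rounds.

## VI. Conclusion and Discussion

We have shown that the leading term of the distributed convergence rate depends only on the local functions near a solution. The global Lipschitz constant costs the square root of a logarithm in communication, and this cost is unavoidable.

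Unlike the method of [1], ours uses a spanning tree and is not an anytime algorithm. Its numerical constants are large. It remains open whether the factor $\sqrt p$ in (11) and the factor $\log 2K$ in Corollary 5 can be removed.

## Appendix A: Proofs of Main Results

### A. Proof of Lemma 1

We use three lemmas, which are proved in Appendix B.

**Lemma 7.** Search$(\psi,c,\delta)$ makes at most $\lceil\Gamma^2/\delta^2\rceil$ queries. Its output satisfies $\psi(x)<\infty$ and $\|x-c\|\le\Gamma$. For every $a$,

$$\psi(x)-\sup_{\mathbb B(a,\delta)}\psi\le\langle v,c-a\rangle-\frac\Gamma2\|v\|.$$

**Lemma 8.** If $\|h\|_p\le5\rho$, then $\frac1n\sum_if_i(u+h_i)\le\Phi_r(u)+\varepsilon$.

**Lemma 9.** We have $\langle J(e),e\rangle=\|e\|_p^2$ and $\frac1n\sum_i\|J_i(e)\|\le\|e\|_p$. For every tuple $\xi$,

$$\tfrac12\|e+\xi\|_p^2\le\tfrac12\|e\|_p^2+\langle J(e),\xi\rangle+\tfrac p2\|\xi\|_p^2.$$

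Fix an admissible $u$ and consider Steps 3–5 of one phase. Let $F_i=\max_{\mathbb B(u+h_i,\rho)}f_i$. Since $\|h\|_p\le4\rho$, Lemma 8 applied to the maximizers gives

$$\frac1n\sum_iF_i\le\Phi_r(u)+\varepsilon.$$

Apply Lemma 7 to $\psi_i$ with $a=u+h_i$, and to $\psi_0$ with $a=u$. In both cases $c-a=z-u$, so

$$f_i(x_i)-F_i+\langle\lambda_i,x_i-u-h_i\rangle-\rho\|\lambda_i\|\le\langle v_i,z-u\rangle-\tfrac\Gamma2\|v_i\|,$$

$$-\langle\bar\lambda,x_0-u\rangle-\rho_0\|\bar\lambda\|\le\langle v_0,z-u\rangle-\tfrac\Gamma2\|v_0\|.$$

By Lemma 9,

$$-\langle\lambda,h\rangle=\frac{4\rho\mu\|e\|_p}{\alpha^2},\qquad \|\bar\lambda\|\le\frac1n\sum_i\|\lambda_i\|\le\frac{\mu\|e\|_p}{\alpha^2}.$$

Put $\xi_i=x_i-x_0$ and $G=\frac1n\sum_if_i(x_i)-\Phi_r(u)-\varepsilon$. Average the inequalities for $i\ge1$ and add the one for the root. Using $\rho_0\le\rho$ and the triangle inequality, we obtain

$$G+\langle\lambda,\xi\rangle+\frac{2\rho\mu\|e\|_p}{\alpha^2}\le\langle v,z-u\rangle-\frac\Gamma2\|v\|.\tag{13}$$

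Multiply (13) by $s$, and mark updated values by $+$. We examine the terms in turn.

*The right side* equals

$$\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\tfrac12s\|v\|\big(\Gamma-s\|v\|\big).$$

The subtracted product is non-negative. If $s<\alpha$, it equals $\Gamma^2/8=16b$.

*The third term on the left* is non-negative. If $s=\alpha$ and $\|e\|_p>D\alpha$, it is at least $2\rho\mu D=16b$.

*For the second term*, Lemma 7 gives $\|\xi\|_p\le2\Gamma+4\rho\le3\Gamma$. Lemma 9 and $s\le\alpha$ then yield

$$s\langle\lambda,\xi\rangle\ge\frac{\mu}{2\alpha^2}\big(\|e^+\|_p^2-\|e\|_p^2\big)-\frac92\mu p\Gamma^2,$$

and $\frac92\mu p\Gamma^2=b/4$.

Define the potential

$$\Psi=\frac12\|z-u\|^2+\frac{\mu\|e\|_p^2}{2\alpha^2}.$$

The three estimates show that Steps 3–5 satisfy

$$sG+\Psi^+-\Psi+16b\cdot\mathbf 1\{\text{the phase is charged}\}\le b/4.$$

Step 2 increases $\Psi$ by at most $\tau\mu D^2/2=b/4$. Each restoration step decreases $\Psi$ by at least $\rho_0^2/2$, by (16) below.

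Initially $\Psi\le R^2/2\le bN/2$. The first restoration loop therefore has at most $bN/\rho_0^2$ steps. So at least one phase is completed, and $A>0$. Summing over the run and applying Jensen's inequality to each $f_i$ gives (10). ∎

### B. Proof of Theorem 2

Appendix B-A treats the case $p\ell>R^2/r^2$, so assume $p\ell\le R^2/r^2$.

*Cost.* There are at most $N=O((R/r)\sqrt{p\ell})$ phases, each with $O(\Delta)$ communication rounds. By Lemma 7 and (8), each agent makes $O(N\Gamma^2/\rho^2)=O(R^2/r^2)$ queries. The root evaluates the constraints $O(N\Gamma^2/\rho_0^2+bN/\rho_0^2)=O(R^2/r_0^2)$ times. The searches run in parallel, which gives (11).

Call a run *successful* if

$$16bP+\tfrac12\rho_0^2M\le4bN.$$

The root can check this condition. A successful run completes all $N$ phases and has $P\le N/4$.

*Step 1: Passing to a common point.* By (9) and Assumption 2,

$$Af(\hat x)\le\frac An\sum_if_i(\hat x_i)+L\|e\|_p,\qquad L\|e\|_p\le\frac{\mu\|e\|_p^2}{2\alpha^2}+\frac{L^2\alpha^2}{2\mu}.$$

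Suppose the final value of $\alpha$ satisfies $L\alpha\le b/r$. Then the last term is at most $bN/2$ by (8), and (10) gives

$$A\big(f(\hat x)-\Phi_r(u)-\varepsilon\big)+16bP+\tfrac12\rho_0^2M\le\tfrac32bN.\tag{14}$$

*Step 2: A successful run is accurate.* At least $N/4$ phases in the first half are uncharged, and each has $s=b/\varepsilon$. Hence $A\ge bN/(4\varepsilon)$.

A phase in the second half that does not decrease $\alpha$ is charged. So $\alpha$ is decreased at least $N/4$ times. Since $\ln(1+\tau)\ge\tau/2$ and $\tau N\ge16\ell$, its final value satisfies

$$\alpha\le\frac b\varepsilon(1+\tau)^{-N/8}\le\frac b\varepsilon\exp(-\ell)\le\frac b{Lr}.$$

Thus (14) applies, and

$$f(\hat x)\le\Phi_r(u)+7\varepsilon\quad\text{for every admissible }u.\tag{15}$$

*Step 3: If $\omega(r,r_0)\le\varepsilon$, the run is successful.* Choose an admissible $u$ with $\Phi_r(u)\le f_*+\varepsilon$. Suppose $e\ne0$, and put $\theta=\|e\|_p/(5\rho A)$. By (9), for every $i$,

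$$\frac{\hat x+\theta u}{1+\theta}=\frac{\hat x_i+\theta\big(u-e_i/(\theta A)\big)}{1+\theta}.$$

The left side is feasible, and $\|e/(\theta A)\|_p=5\rho$. Convexity and Lemma 8 give

$$(1+\theta)f_*\le\frac1n\sum_if_i(\hat x_i)+\theta(f_*+2\varepsilon).$$

Using $\varepsilon\alpha\le b$, Young's inequality and (8), we deduce

$$A\Big(f_*-\frac1n\sum_if_i(\hat x_i)\Big)\le\frac{2\varepsilon\|e\|_p}{5\rho}\le\frac{\mu\|e\|_p^2}{2\alpha^2}+\frac{b^2}{2\mu\rho^2}\le\frac{\mu\|e\|_p^2}{2\alpha^2}+\frac{bN}2.$$

This also holds when $e=0$, since then $\hat x_i=\hat x\in\mathcal X$. Substitute it into (10) and use $\varepsilon A\le bN$:

$$16bP+\tfrac12\rho_0^2M\le bN+\tfrac12bN+2\varepsilon A<4bN.$$

So the run is successful, and (15) proves part 1.

*Step 4: The case $Lr\le\varepsilon$.* Here $L\alpha\le b/r$ throughout, so (14) always holds. If the run is unsuccessful, (14) forces $f(\hat x)<\Phi_r(u)+\varepsilon$. If it is successful, (15) applies. This proves part 2. ∎

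### C. Proof of Corollary 5

Let $\varepsilon_j=2^{-j}Lr$ for $0\le j\le K$. Call $j$ *good* if $j=0$, or if the run with $\varepsilon_j$ is successful or uses the classical method. By Appendices A-B and B-A, a good $j$ yields

$$f(\hat x)-f_*\le\omega(r,r_0)+7\varepsilon_j.$$

If $j$ is not good, Step 3 above shows that $\omega(r,r_0)>\varepsilon_j$.

If $K$ is good, return its output. Otherwise, bisection finds a good $j$ such that $j+1$ is not good. Then $\varepsilon_j<2\omega(r,r_0)$, and the output for $j$ has error at most $15\,\omega(r,r_0)$. ∎

### D. Proof of Theorem 6

Rescaling lengths and function values preserves $R/r$ and $Lr/\varepsilon$, so we may choose $r$ and $\varepsilon$ freely. Let $w_1,\dots,w_H$ be a uniformly random orthonormal family in $\mathbb R^d$, with $H$ specified below. Write

$$x^{(j)}=\langle w_j,x\rangle,\qquad u=\sum_{j=1}^Hw_j,\qquad \beta=\frac1{8H}.$$

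We use the following fact. Suppose $\|x\|\le B$ and $x$ depends only on $w_1,\dots,w_I$ and on independent randomness. Then, by rotational invariance,

$$\mathbb E\big[(x^{(j)})^2\big]\le\frac{B^2}{d-H}\qquad\text{for }j>I.$$

Any fixed finite collection of such coordinates therefore tends to zero in probability as $d\to\infty$.

*The instance.* Put

$$\Lambda=\min\Big\{Q^2,\ln\frac{\nu Lr}{2\varepsilon}\Big\}\ge1,\qquad k=\frac Q{\sqrt\Lambda}\ge1,\qquad H=\lfloor Q\sqrt\Lambda\rfloor,\qquad \theta=\exp(1/k).$$

Normalize so that $\varepsilon=1/32$ and $r=1/(32\sqrt k)$. Then $R=2Q/\sqrt k\ge2\sqrt H$, so $\mathbb B(u,r)\subseteq\mathcal X$.

With the convention $x^{(0)}=1$, define

$$l_j(x)=\theta^{j-1}x^{(j-1)}-\theta^jx^{(j)},\qquad 1\le j\le H.$$

For $c\in\{0,1\}$, with congruences taken modulo 2, define

$$S^c_a=\sum_{1\le j\le a,\ j\equiv c}l_j,\qquad \phi_c=\max_a\,(S^c_a-a\beta).$$

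The maximum is over $a=0$ and all $1\le a\le H$ with $a\equiv c$. Agent $i\in V_c$ holds $f_i=n\phi_c/|V_c|$, and all other agents hold $0$. The oracle returns the maximizing piece of smallest index.

We have $f=\phi_0+\phi_1\ge0$ and $l_j(u)<0$, so $f_*=f(u)=0$. Adding the last pieces of $\phi_0$ and $\phi_1$ and telescoping gives

$$f(x)\ge\tfrac34-\theta^Hx^{(H)}.$$

*The Lipschitz constant.* Terms $l_j$ of equal parity involve disjoint coordinates. Since $1-\theta^{-1}\ge1/(2k)$,

$$\|\nabla S^c_a\|^2\le2\sum_{j\le a,\ j\equiv c}\theta^{2j}\le4k\theta^{2H}.$$

As $H/k\le\Lambda$, each $f_i$ has Lipschitz constant at most $2\sqrt k\exp(\Lambda)/\nu\le L$.

*The modulus.* For $a\ge1$ with $a\equiv c$, put $\sigma=k^{-1}\sum_{1\le j\le a,\,j\equiv c}\theta^j$. Then $S^c_a(u)\le-\sigma/2$. Summing $\theta^j-\theta^{j-2}\le2\theta^j/k$ over the same indices gives $\theta^a\le1+2\sigma$. Therefore

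$$\|\nabla S^c_a\|^2\le2k\sigma\theta^a\le k\big(2\sigma+\tfrac12\big)^2.$$

It follows that, on $\mathbb B(u,r)$,

$$S^c_a\le-\frac\sigma2+\frac1{32}\Big(2\sigma+\frac12\Big)\le\frac1{64}.$$

Hence $\Phi_r(u)\le1/32$, and $\omega(r)\le\varepsilon$.

*The flow of information.* Suppose $T\le(H-1)\Delta'$. For a round $t\le T$, let $I(i,t)$ be the largest $j\ge1$ with

$$1+(j-1)\Delta'+\operatorname{dist}(i,V_{j\bmod2})\le t,$$

and let $I(i,t)=0$ if there is none. This index has three properties:

- $I(i,t)\le H-1$.
- $I(i',t-1)\le I(i,t)$ whenever $i'$ equals or neighbors $i$.
- If $i\in V_c$, then $I(i,t)\equiv c$. Otherwise $j=I(i,t)+1$ would also satisfy the defining inequality.

Consider a modified run in which the queries of $i\in V_c$ in round $t$ are answered using only the pieces $a\le I(i,t)$. By induction, everything agent $i$ knows in round $t$ depends only on $w_1,\dots,w_{I(i,t)}$ and the algorithm's randomness.

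An omitted piece differs from piece $I=I(i,t)$ by terms $l_j$ with $j\ge I+2$, and by an offset of at most $-2\beta$. These terms involve only coordinates beyond $I$. So, with probability tending to one as $d\to\infty$, every omitted piece lies strictly below piece $I$ at every query of the modified run. On this event the true and modified runs coincide, by induction over the queries.

The output of the modified run depends only on $w_1,\dots,w_{H-1}$ and the algorithm's randomness. Thus $f(\hat x)>1/2=16\varepsilon$ with probability tending to one. For large $d$, some fixed family $(w_j)$ then contradicts the hypothesis. Hence $T>(H-1)\Delta'\ge\Delta'Q\sqrt\Lambda/3$, which is (12).

*One query per round.* This part is the standard construction of [16]. Take $H=\lfloor Q^2\rfloor$ and $r=\varepsilon=1/32$. Give every agent the 1-Lipschitz function

$$\max\Big\{0,\ \max_{1\le j\le H}\big(1-x^{(j)}-j\beta\big)\Big\}.$$

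Again $\mathbb B(u,r)\subseteq\mathcal X$, $f_*=0$ and $\omega(r)\le\varepsilon$.

In round $t$, answer using only the zero piece and the pieces $j\le t$. The queries in round $t$ then depend only on $w_1,\dots,w_{t-1}$. With probability tending to one, all omitted pieces lie below piece $t$, and the two runs coincide. If $T\le H-1$, the last piece shows that $f(\hat x)>1/2$ with probability tending to one. Thus $T\ge H\ge Q^2/3$. ∎

## Appendix B: Auxiliary Results

### A. Proof of Lemma 7, and the Classical Method

The query bound follows from the stopping rule. The returned point is a convex combination of points of $\operatorname{dom}\psi$ within distance $\Gamma$ of $c$.

We may assume that $\bar\psi:=\sup_{\mathbb B(a,\delta)}\psi$ is finite. If some $\zeta_k=0$, then $y_k$ minimizes $\psi$ and the claim holds.

Otherwise, apply the subgradient or separation inequality at the point $a+\delta\zeta_k/\|\zeta_k\|$. With the convention $0\cdot\infty=0$, this gives

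$$\frac{\delta\langle\zeta_k,y_k-a\rangle}{\|\zeta_k\|}\ge\delta^2+\sigma_k\big(\psi(y_k)-\bar\psi\big).$$

Expanding the square,

$$\|y_{k+1}-a\|^2\le\|y_k-a\|^2-\delta^2-2\sigma_k\big(\psi(y_k)-\bar\psi\big).\tag{16}$$

Sum (16) over the $k$ steps and put $w=c-y_{k+1}$. By Jensen's inequality,

$$2\sigma\big(\psi(x)-\bar\psi\big)\le2\langle w,c-a\rangle-\|w\|^2-k\delta^2.$$

Either stopping condition implies $\|w\|^2+k\delta^2\ge\Gamma\|w\|$. Dividing by $2\sigma>0$ proves the lemma. ∎

In the *classical method*, the root starts at $0$ and takes normalized steps. At a feasible point it steps a distance $r$ against a subgradient of $f$, summed over the tree, and it returns that point if the subgradient is zero. At an infeasible point it steps a distance $r_0$ against a subgradient of a violated constraint. It stops once the squared step lengths sum to more than $R^2$.

Sum (16) with $a=u$ admissible, using $\max_{\mathbb B(u,r)}f\le\Phi_r(u)$. This gives

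$$\sum_k\sigma_k\big(f(y_k)-\Phi_r(u)\big)<0.$$

So the weighted average $\hat x$ of the feasible iterates exists and satisfies $f(\hat x)\le\Phi_r(u)$. The method takes $O(R^2/r^2)$ objective steps, each needing $O(\Delta)$ rounds, and $O(R^2/r_0^2)$ constraint steps. This proves Theorem 2 when $p\ell>R^2/r^2$.

### B. Proof of Lemma 8

By Assumption 2,

$$f_i(u+h_i)\le\max_{\mathbb B(u,r)}f_i+Lr\big[\|h_i\|/r-1\big]_+.$$

Also $\|h\|_p/r\le5/16<\exp(-1)$.

If $p\ge\ln n$, then $\max_i\|h_i\|\le n^{1/p}\|h\|_p<r$, and the extra terms vanish. Otherwise $p=\ell$. Since $[t-1]_+\le t^p$ for $t\ge0$, the extra terms then average to at most $Lr\exp(-\ell)\le\varepsilon$. ∎

### C. Proof of Lemma 9

The first identity is immediate. The second claim follows from $\frac1n\sum_i\|e_i\|^{p-1}\le\|e\|_p^{p-1}$.

The function $\frac12\|e\|_p^2$ is continuously differentiable with gradient $J(e)$, and is twice differentiable away from $0$. Its second derivative in direction $\xi$ is at most

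$$(p-1)\|e\|_p^{2-p}\,\frac1n\sum_i\|e_i\|^{p-2}\|\xi_i\|^2\le(p-1)\|\xi\|_p^2,$$

by Hölder's inequality. Integrating along the segment from $e$ to $e+\xi$ gives the last claim. ∎

### D. Functions Given Only on a Ball

Let $\phi$ be convex on $\mathbb B(0,R)$, with subgradients bounded by $L$. The function

$$(x,\gamma)\mapsto\phi(0)+\gamma\big(\phi(x/\gamma)-\phi(0)\big)+2LR(\gamma-1)$$

is jointly convex on $\{\gamma\ge\max\{1,\|x\|/R\}\}$. Its slope in $\gamma$ lies in $[0,2LR]$.

Its minimum over $\gamma$ is therefore attained at $\gamma=\max\{1,\|x\|/R\}$, and defines a convex, $3L$-Lipschitz extension $\tilde\phi$ of $\phi$. Once $\phi(0)$ is known, a query of $\tilde\phi$ needs one value and one subgradient of $\phi$.

Moreover, $\tilde\phi(x)\ge\phi(x/\gamma)+(\gamma-1)LR$, and $x/\gamma$ is the projection of $x$ onto the ball. So extending the $f_i$ and $g_k$ in this way preserves the optimal value and keeps the feasible set compact. Projecting the output onto the ball increases neither the objective nor any constraint.

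## References

[1] M. Badiei Khuzani and N. Li, "Distributed regularized primal-dual method: Convergence analysis and trade-offs," arXiv:1609.08262, 2016.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, 2012.

[4] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[6] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

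[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[8] B. T. Polyak, "A general method of solving extremum problems," *Soviet Math. Dokl.*, 1967.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] B. Grimmer, "Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity," *SIAM J. Optim.*, 2019.

[11] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," *NeurIPS*, 2020.

[12] A. Grove, N. Littlestone, and D. Schuurmans, "General convergence results for linear discriminant updates," *Machine Learning*, 2001.

[13] M. Epelman and R. Freund, "Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system," *Math. Program.*, 2000.

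[14] N. Soheili and J. Peña, "A smooth perceptron algorithm," *SIAM J. Optim.*, 2012.

[15] Y. Carmon and O. Hinder, "Making SGD parameter-free," *COLT*, 2022.

[16] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.
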